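# When Conditional Invariance Meets Continuous Labels: The Exact Trade-off between Error and Discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized label shift (GLS) correction adapts a model by reweighting the source labels and aligning the label-conditional laws of a representation. Luo and Ren support it with a generalization bound that holds for any bounded loss and output space. In this paper, we determine how small that bound can be made in regression. Let the labels lie in the unit ball of $\mathbb R^k$, and let one predictor have mean squared error $\beta$ across the two domains. We compute the least conditional discrepancy that can be guaranteed at error $\varepsilon$. At low noise it is $(1+o(1))\kappa_k\sqrt{\beta/\varepsilon}$ in total variation, with an explicit constant in every dimension, and $(1+o(1))k\beta/(2\varepsilon)$ in conditional mutual information. In high dimension we find the whole limiting curve. For total variation it has a threshold: once $k\beta$ exceeds $t_*\approx0.472$, nothing improves on a coin toss between the unaligned predictor and a constant. The lower bounds allow randomized, domain-specific encoders and full knowledge of both domains. As a consequence, minimizing the GLS bound, which loses only a constant factor in classification, can raise the target error from $\beta$ to order $(k\beta)^{1/3}$ in regression.

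## 1 Introduction

Domain adaptation asks a model trained on a source distribution $P$ to predict well on a target distribution $Q$. A common strategy is to learn a representation $Z=g(X)$ in which the domains look alike. When the label distributions differ, matching the marginal laws of $Z$ forces prediction errors [2]. GLS correction [3] avoids this conflict by matching the laws of $Z$ given the label $Y$ and reweighting the source labels.

Luo and Ren [1] give a general theory of this procedure. Their sufficiency theorem bounds the target error by the source error, a label discrepancy and a conditional total variation (TV) discrepancy. Their necessity theorem concerns the conditional mutual information between $Z$ and the domain. They point out that their bound, unlike earlier GLS bounds, covers continuous outputs, and they derive a learning principle from minimizing it.

Such a bound is useful only if its terms can be small together. In classification this is automatic, because an accurate classifier is nearly conditional invariant. In regression, two accurate predictions of the same label can have mutually singular laws. We determine how much accuracy must then be given up to obtain a prescribed degree of invariance. Our contributions are as follows.

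- We find the worst-case trade-off at low noise, with the optimal constant in every dimension, for both discrepancies of [1]. For scalar labels and TV discrepancy $\delta$, it reads $3\varepsilon\delta^2=(1+o(1))\beta$.
- We find the entire trade-off curve in the high-dimensional limit, including the threshold at which it becomes trivial.
- We show that rounding angles on two offset dials attains the low-noise TV law up to an absolute constant.
- We compute the worst-case value of the GLS objective. No bound based on the source error and the conditional TV discrepancy can always certify an error below order $(k\beta)^{1/3}$.

Sec. 2 reviews earlier results, Sec. 3 presents the trade-offs, Sec. 4 applies them to the learning framework, and Sec. 5 concludes. All proofs are in the supplementary material after the references.

## 2 Preliminary

**Notations.** Domains are laws of $(X,Y)$ on standard Borel spaces, with $Q_Y\ll P_Y$. Labels and predictions lie in the closed unit ball $\mathbb B^k\subset\mathbb R^k$, and the loss is $\|\hat y-y\|^2\le4$. A model consists of a possibly randomized transformation $g:X\mapsto Z$ and a hypothesis $h:Z\mapsto\hat Y$. Its error on $Q$ is $\varepsilon_Q(h\circ g)$. Reweighting the source labels by $w$ gives $P^w$, and $w^*=\mathrm dQ_Y/\mathrm dP_Y$ is the oracle weight. We write $d_{\rm TV}\in[0,1]$ for the TV distance, $d_{\rm JS}\in[0,\ln2]$ for the Jensen–Shannon (JS) divergence, and $\Phi$ for the standard normal distribution function.

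### 2.1 Dataset Shift Theory

**The GLS Bound.** We study the following result.

**Theorem 1** ([1, Thm. 2]). *If the loss takes values in $[0,\ell_{\max}]$, then every triplet $(g,h,w)$ satisfies $\varepsilon_Q(h\circ g)\le\mathcal U(g,h,w)$, where*
$$
\mathcal U(g,h,w)=\varepsilon_{P^w}(h\circ g)+2\ell_{\max}\Big[d_{\rm TV}(P^w_Y,Q_Y)+\min_{\pi\in\{P^w_Y,Q_Y\}}\mathbb E_{\pi}\,d_{\rm TV}(P_{Z|Y},Q_{Z|Y})\Big].
$$

The theorem covers randomized $g$ by treating the random seed as part of the input.

**The Classification Case.** For the 0-1 loss, take $Z=f(X)$ for a classifier $f$. Comparing both conditional laws with the point mass at the true label gives
$$
\mathbb E_{Q_Y}d_{\rm TV}(P_{Z|Y},Q_{Z|Y})\le\varepsilon_{P^{w^*}}(f)+\varepsilon_Q(f).\tag{1}
$$
Thus $\inf\mathcal U$ is at most three times the sum of the errors of any classifier, whatever the number of classes. A related inequality for general representations is [3, Thm. 3.4].

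### 2.2 Invariant Representation Learning

Yang et al. [5] prove that conditional invariance suffices for transfer in regression. Wu et al. [6] give target guarantees assuming that useful conditionally invariant features exist. Zhao et al. [7] study the cost of *marginal* invariance, including in regression.

Conditional invariance of a predictor is also known as equalized odds. Tang and Zhang [8] study whether it is exactly attainable in regression. Akdemir [9] bounds the Fisher information of exactly invariant representations of Gaussian experiments. To our knowledge, the worst-case cost of approximate conditional invariance with continuous labels has not been determined.

The closest quantitative results come from differential privacy. Geng et al. [10] optimize scalar additive noise under a TV constraint. Dong et al. [11] prove a high-dimensional privacy–accuracy inequality for additive noise that is attained by Gaussians. Our upper bounds use the same familiar noise laws. Our lower bounds must handle two arbitrary encoders whose outputs are close only on average.

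Several proof ideas are borrowed. The low-noise lower bounds are finite-difference relatives of the van Trees inequality [12] and of generalized Cramér–Rao inequalities [13]. Storing a variable in the fine structure of the conditioning variable is a device of Shah and Peters [14]. The offset-dial example is a quantitative form of the Gács–Körner obstruction [15]. Derandomization uses the ball partition of Charikar et al. [16].

## 3 Theoretical Results

**Motivation.** We give the learner the oracle weight and both distributions, so that any remaining loss is caused by invariance itself. Sec. 3.1 shows what added noise achieves. Secs. 3.2 and 3.3 show that no encoder does better in the worst case. Sec. 3.4 gives an elementary example.

**Definition 1.** The *joint error* and the *conditional discrepancy* of a model are
$$
\bar\varepsilon=\tfrac12(\varepsilon_{P^{w^*}}+\varepsilon_Q),\qquad\delta_d=\mathbb E_{Q_Y}\,d(P_{Z|Y},Q_{Z|Y}),
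$$
where $d$ is TV or JS. Following [4], the benchmark is the optimal joint error $\beta(P,Q)=\min_f\bar\varepsilon(f)$ over all predictors $f$.

The minimum is attained by the conditional mean of $Y$ under $(P^{w^*}+Q)/2$. The quantity $\delta_{\rm TV}$ is the conditional term of Thm. 1 at $w=w^*$. The quantity $\delta_{\rm JS}$ is the mutual information $I^{w^*}(Z;D|Y)$ of [1, Thm. 3] when the domain variable $D$ is uniform.

**Definition 2** (Frontier). The least discrepancy that can be guaranteed at error $\varepsilon$ is
$$
\Delta_d(k,\beta,\varepsilon)=\sup_{(P,Q):\,\beta(P,Q)\le\beta}\ \ \inf_{(g,h):\,\bar\varepsilon(h\circ g)\le\varepsilon}\delta_d .
$$

### 3.1 Sufficiency of Added Noise

Define
$$
c_k=\frac{\mathrm{vol}(\mathbb B^{k-1})}{\mathrm{vol}(\mathbb B^k)}=\frac{\Gamma(k/2+1)}{\sqrt\pi\,\Gamma((k+1)/2)},\qquad\kappa_k=2c_k\sqrt{\frac k{k+2}} .
$$
Then $\kappa_1=1/\sqrt3$ and $\kappa_k\sim\sqrt{2k/\pi}$. In particular, $c_k$ and $\kappa_k$ are within absolute constant factors of $\sqrt k$. Also let
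$$
J_d(v)=d\big(\mathcal N(\sqrt v,1),\mathcal N(-\sqrt v,1)\big),
$$
extended continuously to $v=\infty$. For example, $J_{\rm TV}(v)=2\Phi(\sqrt v)-1$.

**Proposition 1.** *Let $\beta>0$ and suppose $\bar\varepsilon(f)\le\beta$.*

*(a) For each $e>0$, some model has $\delta_{\rm TV}\le\kappa_k\sqrt{\beta/e}$, and some model has $\delta_{\rm JS}\le k\beta/(2e)$. In each domain, their errors exceed that of $f$ by at most $e$.*

*(b) For each $e\in[0,1]$, some model has $\bar\varepsilon\le e+\sqrt\beta+\beta$ and $\delta_d\le J_d\big(k\beta(1-e)/e\big)$.*

These models add noise to $f(X)$ and use no other information about the domains.

### 3.2 Necessity of the Error Increase

The hard instances displace the two inputs from the label in opposite directions. The direction is determined by the label, but is nearly invisible from a single input.

**Lemma 1.** *Let $(M,\Theta)$ be a random element of $\mathbb B^k\times\mathbb S^{k-1}$, where $M$ has a non-atomic law $\pi$. Let $Y\sim\pi$ and $\beta>0$. There are Borel functions $M(\cdot),\Theta(\cdot)$ such that $(M(Y),\Theta(Y))$ has the law of $(M,\Theta)$ and $\|M(Y)-Y\|\le\beta$ almost surely.*

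**Definition 3** (Hard pairs). Let $0<\beta<1$ and $a=\sqrt\beta-\beta$. With the functions of Lem. 1, set $P_Y=Q_Y=\pi$ and
$$
X=M(Y)-a\Theta(Y)\ \text{ under }P,\qquad X=M(Y)+a\Theta(Y)\ \text{ under }Q .
$$
In the *ball pair*, $M$ and $\Theta$ are independent and uniform on $\mathbb B^k$ and $\mathbb S^{k-1}$. In the *sphere pair*, $k\ge3$ and $(M,\Theta)$ is a uniformly random orthonormal pair.

Both pairs satisfy $\|X-Y\|\le\sqrt\beta$. Projecting $X$ onto $\mathbb B^k$ therefore gives error at most $\beta$ in each domain. All our lower bounds remain valid when each domain has its own transformation $g$.

**Theorem 2** (Low-noise frontier). *Along any sequence of positive parameters with $\varepsilon\to0$ and $k\beta/\varepsilon\to0$, whether or not $k$ is bounded,*
$$
\Delta_{\rm TV}(k,\beta,\varepsilon)=(1+o(1))\,\kappa_k\sqrt{\frac\beta\varepsilon},\qquad
\Delta_{\rm JS}(k,\beta,\varepsilon)=(1+o(1))\,\frac{k\beta}{2\varepsilon}.
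$$
*Both lower bounds hold on the ball pair. The TV lower bound holds even if only one of the two domain errors is at most $\varepsilon$.*

The ball pair does not depend on $\varepsilon$ or on $d$, so one instance is extremal throughout this regime.

**Remark 1.** The lower bounds persist under any change of $P_Y$ with $Q_Y\ll P_Y$, since $w^*$ undoes it. They also persist if independent Gaussian noise of mean square $o(\beta)$ is added to $X$, since an encoder could have added it. So they do not rely on singular conditional input laws.

**Implications Compared with Existing Bounds.** By Eq. (1), classifiers with error $O(\beta)$ have discrepancy $O(\beta)$. Regression behaves in the opposite way. On the ball pair with fixed $k$, every family of models with target error $O(\beta)$ has $\delta_{\rm TV}$ bounded away from zero as $\beta\to0$. To see this, let $\varepsilon/\beta$ grow slowly in Thm. 2.

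This does not contradict [1, Thm. 3], which bounds the mutual information by a disagreement of posteriors under an additional assumption. It shows that conditional invariance is not necessary for near-optimal error, and can be incompatible with it.

### 3.3 Optimal Trade-off: A High-Dimensional Setting

Thm. 2 identifies $k\beta$ as the relevant scale. When this product has a positive limit, the frontier can be found at every error level. For $t>0$, let $F_{d,t}$ be the largest convex function on $[0,1]$ lying below
$$
G_{d,t}(e)=J_d\big(t(1-e)/e\big).
$$

**Theorem 3** (High-dimensional frontier). *Let $k\to\infty$ and $k\beta\to t\in(0,\infty)$. For both divergences and every fixed $\varepsilon\in(0,1)$,*
$$
\Delta_d(k,\beta,\varepsilon)\longrightarrow F_{d,t}(\varepsilon),
$$
*and the lower bound holds on the sphere pair. Moreover, $F_{{\rm TV},t}(\varepsilon)=1-\varepsilon$ for all $\varepsilon$ if and only if*
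$$
t\ \ge\ t_*:=\sup_{0<e<1}\frac e{1-e}\big[\Phi^{-1}(1-e/2)\big]^2 .
$$

Numerically, $t_*\approx0.472$. On the sphere pair, the constant prediction $0$ has error $1$ and discrepancy $0$. The unaligned predictor has error at most $\beta\to0$ and discrepancy at most $1$. A coin toss between them achieves the line $\bar\varepsilon+\delta_{\rm TV}=1$ in the limit, and above the threshold no model does better.

In particular, for labels in the unit ball of an infinite-dimensional Hilbert space, no positive value of $\beta$ guarantees a trade-off below this line.

### 3.4 An Elementary Example

The hard pairs are designed to attain the optimal constants. The same order of magnitude arises from ordinary rounding.

Let the label consist of $m$ independent uniform angles, written as $Y=m^{-1/2}(e^{i\phi_1},\dots,e^{i\phi_m})\in\mathbb C^m=\mathbb R^{2m}$. Let $\alpha=\pi/n$ for an integer $n\ge2$. The source input rounds every angle to the nearest even multiple of $\alpha$, and the target input rounds it to the nearest odd multiple. Then $k=2m$ and $\beta(P,Q)\le\alpha^2/3$.

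**Proposition 2** (Offset dials). *If $\alpha^2\le\varepsilon\le1/64$, every model on this pair with $\bar\varepsilon\le\varepsilon$ satisfies*
$$
\delta_{\rm TV}\ge\min\Big\{\frac13,\ \frac\alpha{18}\sqrt{\frac m\varepsilon}\Big\}.
$$

This matches Prop. 1(a), together with the trivial bound $\delta_{\rm TV}\le1$, up to an absolute constant.

## 4 Consequences for the Learning Framework

**Learning Framework.** With the oracle weight and the TV discrepancy, the principle of [1, Sec. 4] minimizes
$$
\mathcal L_\lambda(g,h)=\varepsilon_{P^{w^*}}(h\circ g)+\lambda\,\delta_{\rm TV}.
$$
For $\lambda=8$, this is exactly $\mathcal U(g,h,w^*)$.

More generally, call $\Psi$ a *valid bound* for $d$ if, for all domains and models, $\varepsilon_{P^{w^*}}\le x$ and $\delta_d\le y$ imply $\varepsilon_Q\le\Psi(x,y)$.

**Corollary 1** (Cube-root law). *Fix $\lambda>0$, let $k\beta\to0$, and put $e_*=(\lambda^2\kappa_k^2\beta/4)^{1/3}$.*

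*(a) Every pair with $\beta(P,Q)\le\beta$ has a model with $\mathcal L_\lambda\le(3+o(1))e_*$, and a deterministic model with $\mathcal L_\lambda\le(5+o(1))e_*$.*

*(b) On the ball pair, $\inf\mathcal L_\lambda=(3+o(1))e_*$. Models attaining this asymptotic value have target error at least $(1-o(1))e_*$. For fixed $C$, models with $\mathcal L_\lambda\le Ce_*$ have target error at least $(4/C^2-o(1))e_*$.*

*(c) On the ball pair, every triplet has $\mathcal U(g,h,w)=\Omega((k\beta)^{1/3})$. For every model and every valid bound, $\Psi(\varepsilon_{P^{w^*}},\delta_d)$ is $\Omega((k\beta)^{1/3})$ for TV and $\Omega((k\beta)^{1/2})$ for JS. The implied constants are absolute.*

Part (b) concerns the actual performance of the learned model. Its target error is at least of order $(k\beta)^{1/3}$, although projecting the input has error at most $\beta$. Part (c) shows that a sharper inequality in the same quantities cannot give a better order of guarantee.

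**Choice of Discrepancy.** A discrepancy that uses the geometry of the labels avoids this loss. Let $\mathcal W^2=\mathbb E_{Q_Y}W_2^2(P_{\hat Y|Y},Q_{\hat Y|Y})$, where $W_2$ is the Wasserstein distance. The triangle inequality gives the standard bound $\sqrt{\varepsilon_Q}\le\sqrt{\varepsilon_{P^{w^*}}}+\mathcal W$. The optimal joint predictor has $\mathcal W\le2\sqrt\beta$, so this bound certifies target error $12\beta$. Our lower bounds likewise do not apply to the kernel discrepancy implemented in [1]. They apply to the quantities in the theorems that motivate it.

## 5 Conclusions

We determined the worst-case trade-off between squared error and conditional invariance in two regimes: at low noise in every dimension, and at all error levels in the high-dimensional limit. The GLS bound remains valid for continuous labels. However, its best worst-case value has order $(k\beta)^{1/3}$ at low noise, and minimizing it can cause an error of that order. The exact frontier at fixed $k$ and fixed $\beta$, and the optimal constants for deterministic transformations, remain open.

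## Supplementary Material

### A. Basic Facts

We write $P$ for $P^{w^*}$ and $\bar{\mathbb E}=(\mathbb E_P+\mathbb E_Q)/2$. Both divergences are symmetric, jointly convex and weakly lower semicontinuous, and both satisfy data processing. Since the label marginals agree, $\delta_d=d(P_{ZY},Q_{ZY})$.

Put $\chi_{\rm TV}(s)=s$ on $[-1,1]$ and $\chi_{\rm JS}(s)=\ln(1+s)$ on $(-1,1)$. Every statistic $S=S(Z,Y)$ with values in the corresponding interval satisfies
$$
\delta_d\ge\tfrac12\mathbb E_P\chi_d(S)+\tfrac12\mathbb E_Q\chi_d(-S).\tag{2}
$$
For TV this is the dual formula. For JS it follows by maximizing $p\ln(1+s)+q\ln(1-s)$ pointwise, at $s=(p-q)/(p+q)$.

Translating a ball by $v$ removes length at most $\|v\|$ from each chord parallel to $v$. Hence
$$
d_{\rm TV}\big(\mathrm{Unif}(R\mathbb B^k),\mathrm{Unif}(R\mathbb B^k+v)\big)\le c_k\|v\|/R.\tag{3}
$$

Both functions $J_d$ are increasing and concave. For TV this follows from the explicit formula. For JS, $J_{\rm JS}(v)$ is the mutual information of a Gaussian channel with a uniform $\pm1$ input and signal-to-noise ratio $v$. By [17], its derivative is half the minimum mean squared error of estimating the input. That error is nonincreasing in $v$ and at most $1$, which also gives $J_{\rm JS}(v)\le v/2$.

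### B. Proof of Proposition 1

Draw $Y\sim Q_Y$, and then one input from each domain given $Y$. Let $A,A'$ be their images under $f$. Then
$$
\mathbb E\|A-A'\|^2\le2\varepsilon_P(f)+2\varepsilon_Q(f)\le4\beta .
$$
Let $Z=f(X)+N$ with independent centered noise $N$. By convexity, $\delta_d$ is at most the expected divergence between the translates of the law of $N$ by $A$ and by $A'$. Let $\Pi$ be the projection onto $\mathbb B^k$, which never increases the distance to $Y$.

(a) With $h=\Pi$, each error increases by at most $\mathbb E\|N\|^2$. Take $N$ uniform on $R\mathbb B^k$, where $\mathbb E\|N\|^2=kR^2/(k+2)=e$. By Eq. (3),
$$
\delta_{\rm TV}\le2c_k\sqrt\beta/R=\kappa_k\sqrt{\beta/e}.
$$
For $N\sim\mathcal N(0,\rho^2I/k)$, Jensen's inequality gives
$$
\delta_d\le\mathbb E\,J_d\Big(\frac{k\|A-A'\|^2}{4\rho^2}\Big)\le J_d(k\beta/\rho^2).\tag{4}
$$
Taking $\rho^2=e$ proves the JS claim.

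(b) For $e<1$, use Gaussian noise with $\rho^2=e/(1-e)$ and $h(z)=\Pi((1-e)z)$. Eq. (4) gives the discrepancy bound, which is trivial when $e=0$. Write
$$
(1-e)Z-Y=(1-e)(f(X)-Y)-eY+(1-e)N.
$$
In a domain where $f$ has error $b$, the model therefore has error at most
$$
\big((1-e)\sqrt b+e\big)^2+e(1-e)\le e+\sqrt b+b.
$$
Averaging over the domains proves the claim. For $e=1$, take $Z=\hat Y=0$. ∎

### C. Proof of Lemma 1

Partition $\mathbb B^k$ into finitely many Borel cells of diameter at most $\beta$. For each cell $C$ of positive mass, $\pi(\cdot|C)$ is a non-atomic law on a standard Borel space. Such a law can be mapped measurably to the uniform law on $[0,1]$, and hence to any law on a standard Borel space. Map it to the law of $(M,\Theta)$ given $M\in C$, and combine these maps over the cells. The resulting pair has the required law, and $M(Y)$ lies almost surely in the cell of $Y$. ∎

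### D. Proof of Theorem 2

The upper bounds follow from Prop. 1(a) with $e=\varepsilon-\beta$. For the lower bounds, consider any model on the ball pair. The assumptions give $\beta=o(\varepsilon)$ and $a=(1-o(1))\sqrt\beta$.

**Step 1: Decoupling the direction.** Apply Eq. (3) conditionally on $\Theta$. In either domain, the law of $(X,\Theta)$ is within TV distance $c_ka$ of the product law of $(M,\Theta)$. It is therefore within $2c_ka$ of the product of its own marginals. Since $\hat Y$ is generated from $X$ alone, the law of $(X,\hat Y,\Theta)$ is within $2c_ka$ of that of $(X,\hat Y,\theta)$, where $\theta$ is an independent uniform direction.

Let $s(x,\theta)$ be odd in $\theta$, and put $S=s(M-\hat Y,\Theta)$. This is a function of $(Z,Y)$. Writing $x=X-\hat Y$, we have
$$
S=s(x+a\Theta,\Theta)\ \text{ under }P,\qquad -S=s(x-a\Theta,-\Theta)\ \text{ under }Q.
$$
Since $-\theta$ has the law of $\theta$, Eq. (2) gives
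$$
\delta_d\ge\bar{\mathbb E}\,\psi(X-\hat Y)-2c_ka\,\mathrm{osc}(\chi_d\circ s),\qquad
\psi(x)=\mathbb E_\theta\,\chi_d\big(s(x+a\theta,\theta)\big).\tag{5}
$$
Here $\mathrm{osc}$ is the supremum minus the infimum.

**Step 2: Total variation.** Assume that the error is at most $\varepsilon$ in at least one domain. Set
$$
R^2=\frac{(k+2)\varepsilon}k,\qquad \xi=\frac{2c_ka}R=\frac{\kappa_ka}{\sqrt\varepsilon},\qquad \nu^2=\frac{\varepsilon\sqrt\xi}k .
$$
Both $R$ and $\xi$ tend to zero. Let $u(r)=(3r-r^3)/2$ for $0\le r\le1$, and $u(r)=1$ for $r\ge1$. The field $V(x)=u(\|x\|/R)\,x/\|x\|$, with $V(0)=0$, is continuously differentiable. With $r=\|x\|/R$,
$$
R\,\mathrm{div}V(x)=\begin{cases}\big(3k-(k+2)r^2\big)/2,&r\le1,\\ (k-1)/r,&r\ge1.\end{cases}
$$
Each expression is nonnegative on its range. They agree at $r=1$, and the second minus the first is increasing for $r\ge1$. Since $(k+2)r^2=k\|x\|^2/\varepsilon$,
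$$
\mathrm{div}V(x)\ge\frac k{2R}\Big(3-\frac{\|x\|^2}\varepsilon\Big)_+\quad\text{for all }x.\tag{6}
$$

Let $s_0(x,\theta)=u(\|x\|/R)\,\mathrm{sign}\langle\theta,x\rangle$. Define $s(\cdot,\theta)=s_0(\cdot,\theta)*\varphi_\nu$, where $\varphi_\nu$ is the density of $\mathcal N(0,\nu^2I)$. Then $|s|\le1$ and $s$ is odd in $\theta$. Its second derivative in $x$ along any unit vector is at most $2/\nu^2$ in absolute value, because the corresponding derivative of $\varphi_\nu$ has $L^1$ norm at most $2/\nu^2$.

Rotational symmetry and $\mathbb E|\theta_1|=2c_k/k$ give $\mathbb E_\theta[\theta s_0(x,\theta)]=(2c_k/k)V(x)$. Consequently,
$$
\mathbb E_\theta s(x,\theta)=0,\qquad
\mathbb E_\theta\langle\theta,\nabla_xs(x,\theta)\rangle=\frac{2c_k}k(\mathrm{div}V*\varphi_\nu)(x).
$$
Taylor's formula, Eq. (6) and Jensen's inequality now give
$$
\psi(x)\ge\frac\xi2\Big(3-\frac{\|x\|^2}\varepsilon-\sqrt\xi\Big)_+-\frac{a^2}{\nu^2},
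\qquad \frac{a^2}{\nu^2}=\frac k{\kappa_k^2}\,\xi^{3/2}=o(\xi).
$$
Since $\|X-Y\|\le\sqrt\beta$, the positive part at $x=X-\hat Y$ is at least
$$
H=\Big(3-\frac{(\|Y-\hat Y\|+\sqrt\beta)^2}\varepsilon-\sqrt\xi\Big)_+ .
$$
In the domain with error at most $\varepsilon$, Minkowski's inequality gives
$$
\mathbb EH\ge3-\big(1+\sqrt{\beta/\varepsilon}\big)^2-\sqrt\xi=2-o(1).
$$
The statistic $H\in[0,3]$ is a function of $(Z,Y)$, so its expectation in the other domain is smaller by at most $3\delta_{\rm TV}$. The term subtracted in Eq. (5) is at most $4c_ka=2\xi R=o(\xi)$. Therefore
$$
\delta_{\rm TV}\ge\frac\xi2\Big(2-\frac32\delta_{\rm TV}\Big)-o(\xi).
$$
As $\xi\to0$, this yields $\delta_{\rm TV}\ge(1-o(1))\xi=(1-o(1))\kappa_k\sqrt{\beta/\varepsilon}$.

**Step 3: Jensen–Shannon divergence.** Assume $\bar\varepsilon\le\varepsilon$, so that $\bar{\mathbb E}\|X-\hat Y\|^2\le(1+o(1))\varepsilon$. Put $\eta=ka^2/\varepsilon$, which tends to zero. Fix $L>1$ and take
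$$
s(x,\theta)=\gamma\sin\frac{\langle\theta,x\rangle}\tau,\qquad \tau=L\sqrt{\varepsilon/k},\qquad\gamma=L\sqrt\eta .
$$
Eventually $\gamma\le1/2$ and $a/\tau=\sqrt\eta/L\le1$. Then $\ln(1+s)\ge s-(\frac12+\gamma)s^2$ and $\mathrm{osc}(\chi_{\rm JS}\circ s)\le3\gamma$. By the symmetry of $\theta$ and the identity $\mathbb E_\theta\langle\theta,x\rangle^2=\|x\|^2/k$,
$$
\mathbb E_\theta\,s(x+a\theta,\theta)=\gamma\sin\frac a\tau\ \mathbb E_\theta\cos\frac{\langle\theta,x\rangle}\tau\ge\gamma\sin\frac a\tau\,\Big(1-\frac{\|x\|^2}{2L^2\varepsilon}\Big),
$$
$$
\mathbb E_\theta\,s(x+a\theta,\theta)^2\le\frac{\gamma^2}{\tau^2}\Big(\frac{\|x\|^2}k+a^2\Big)=\eta\Big(\frac{\|x\|^2}\varepsilon+\eta\Big).
$$
Also $\gamma\sin(a/\tau)=(1-o(1))\eta$. The term subtracted in Eq. (5) is at most $6c_ka\gamma=O(L\eta\sqrt\varepsilon)=o(\eta)$. Hence
$$
\delta_{\rm JS}\ge\Big(\frac12-\frac1{2L^2}-o(1)\Big)\eta .
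$$
Since $L$ is arbitrary and $\eta=(1-o(1))k\beta/\varepsilon$, the claim follows. ∎

### E. Proof of Theorem 3

Write $G=G_{d,t}$ and $F=F_{d,t}$. The function $G$ is continuous and nonnegative, with $G(1)=0$. So $F$ is nonincreasing, and it is continuous on $(0,1)$.

**Upper bound.** Fix $0<\varepsilon'<\varepsilon$. There are $p,e_1,e_2\in[0,1]$ with
$$
pe_1+(1-p)e_2=\varepsilon',\qquad pG(e_1)+(1-p)G(e_2)=F(\varepsilon').
$$
Choose between the two corresponding models of Prop. 1(b) with an independent coin of bias $p$, and include the coin in $Z$. Both the error and the discrepancy average over the coin. Eventually the joint error is at most $\varepsilon$, and the discrepancy is at most $F(\varepsilon')+o(1)$. Now let $\varepsilon'\uparrow\varepsilon$.

**Lower bound.** Take any sequence of models on the sphere pairs with $\bar\varepsilon\le\varepsilon$. Pass to a subsequence along which $\delta_d$ tends to its limit inferior. Let $\zeta=\hat Y/\|\hat Y\|$, using a fixed unit vector when $\hat Y=0$. We study the statistics
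$$
r=\langle\zeta,M\rangle,\qquad W=\sqrt k\,\langle\zeta,\Theta\rangle,
$$
which are functions of $(Z,Y)$.

Under $Q$, put
$$
U=\frac{M+a\Theta}{\sqrt{1+a^2}},\qquad U'=\frac{\Theta-aM}{\sqrt{1+a^2}} .
$$
This is again a uniform orthonormal pair, and $X=\sqrt{1+a^2}\,U$. Since $\zeta$ is generated from $X$, the conditional law of $U'$ given $(U,\zeta)$ is uniform on the unit sphere of $U^\perp$.

Let $r'=\langle\zeta,U\rangle$. Given $r'$, the variable $\langle\zeta,U'\rangle$ has the law of $\sqrt{1-r'^2}\,T_k$, where $T_k$ is a coordinate of a uniform unit vector in $\mathbb R^{k-1}$. Inverting the rotation gives
$$
(r,W)\overset{\rm law}=\frac1{\sqrt{1+a^2}}\Big(r'-a\sqrt{1-r'^2}\,T_k,\ \ a\sqrt k\,r'+\sqrt{1-r'^2}\,\sqrt k\,T_k\Big),
$$
with $T_k$ independent of $r'$. Here $a\to0$, $a\sqrt k\to\sqrt t$, and $\sqrt k\,T_k$ converges in law to $\mathcal N(0,1)$. The same computation holds under $P$ with $-a$ in place of $a$.

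Along a further subsequence, the laws of $r'$ in the two domains converge to laws $\mu_P,\mu_Q$ on $[-1,1]$. Define the kernels
$$
K_\pm(r,\cdot)=\mathcal N\big(\pm\sqrt t\,r,\ 1-r^2\big).
$$
The laws of $(r,W)$ then converge weakly to $\mu_P\otimes K_-$ and $\mu_Q\otimes K_+$. By data processing and lower semicontinuity,
$$
\lim\delta_d\ge d(\mu_P\otimes K_-,\ \mu_Q\otimes K_+).
$$
Reflecting $W$ and exchanging the two arguments shows that the right side also equals $d(\mu_Q\otimes K_-,\mu_P\otimes K_+)$. With $\mu=(\mu_P+\mu_Q)/2$, joint convexity gives
$$
\lim\delta_d\ge d(\mu\otimes K_-,\mu\otimes K_+)=\int G(1-r^2)\,\mathrm d\mu\ge F\Big(\int(1-r^2)\,\mathrm d\mu\Big).
$$
Finally, $1-r^2$ is the squared distance from $M$ to the line $\mathbb R\zeta$, so it is at most $\|M-\hat Y\|^2$. Since $\|M-Y\|\le\beta\to0$, we obtain $\int(1-r^2)\,\mathrm d\mu\le\varepsilon$. Monotonicity of $F$ gives $\lim\delta_d\ge F(\varepsilon)$.

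**Threshold.** For TV, $G(0)=1$ and $G(1)=0$. So $F(e)\equiv1-e$ if and only if $G(e)\ge1-e$ on $(0,1)$. This inequality reads $\sqrt{t(1-e)/e}\ge\Phi^{-1}(1-e/2)$. It holds for every $e$ exactly when $t\ge t_*$. ∎

### F. Proof of Proposition 2

Let $A$ and $B$ be the source and target roundings of $Y$. Given either one, the other is obtained by multiplying its coordinates by $e^{\pm i\alpha}$ with independent fair signs. For $0<\gamma\le1$, use the real inner product to define
$$
S=\sin\frac{\gamma\langle A-B,\hat Y\rangle}{1-\cos\alpha}.
$$
This is a function of $(Z,Y)$, and exchanging $A$ and $B$ changes its sign.

Under $P$, condition on $(A,\hat Y)$. Then $B=A\cos\alpha+N$, where $N_j=\pm iA_j\sin\alpha$ with independent fair signs. Put $b=\|\hat Y-A\|$. Since $\langle N,A\rangle=0$, the symmetric variable $\langle N,\hat Y\rangle$ has variance at most $b^2\sin^2\alpha/m$. Thus
$$
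\mathbb E_P[S|A,\hat Y]=q\,\sin(\gamma\langle A,\hat Y\rangle),\qquad
q=\mathbb E\cos\frac{\gamma\langle N,\hat Y\rangle}{1-\cos\alpha},
$$
and
$$
0\le1-q\le\frac{\gamma^2b^2\cot^2(\alpha/2)}{2m}\le\frac{2\gamma^2b^2}{m\alpha^2}.
$$
We have $|\langle A,\hat Y\rangle|\le1$, $1-\langle A,\hat Y\rangle\le b$ and $\sin\gamma\ge5\gamma/6$. It follows that
$$
\mathbb E_P[S|A,\hat Y]\ge\gamma\Big(\frac56-b-\frac{2\gamma^2b^2}{m\alpha^2}\Big).
$$
The same bound holds for $-S$ under $Q$, with $b=\|\hat Y-B\|$.

Since $\|X-Y\|\le\alpha$, we have $\bar{\mathbb E}b^2\le(\sqrt\varepsilon+\alpha)^2\le4\varepsilon\le1/16$. Choose $\gamma=\min\{1,\frac\alpha6\sqrt{m/\varepsilon}\}$. Eq. (2) gives
$$
\delta_{\rm TV}\ge\gamma\Big(\frac56-\frac14-\frac29\Big)\ge\frac\gamma3 .
$$
∎

### G. Proof of Corollary 1

We have $\lambda\kappa_k\sqrt\beta=2e_*^{3/2}$, $e_*\to0$ and $k\beta/e_*\to0$.

(a) Prop. 1(a) with $e=e_*$ gives source error at most $2\beta+e_*$ and $\lambda\delta_{\rm TV}\le2e_*$.

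For a deterministic model, keep the radius $R$ of that construction. Draw independent uniform points $\omega_1,\omega_2,\dots$ in $(1+R)\mathbb B^k$. Let $g_\omega(x)$ be the first point within distance $R$ of $f(x)$, and let $h=\Pi$. The sequence is almost surely dense, so $g_\omega$ is defined everywhere.

For fixed $x$, the point $g_\omega(x)$ is uniform on $f(x)+R\mathbb B^k$. Hence the source error, averaged over $\omega$, is unchanged. Two inputs receive different points with probability equal to the volume of the symmetric difference of their balls divided by the volume of the union. This is at most twice the TV distance in Eq. (3). Using the coupling in Sec. B, we get $\lambda\,\mathbb E_\omega\delta_{\rm TV}(g_\omega)\le4e_*$. So some $\omega$ has $\mathcal L_\lambda\le2\beta+5e_*$.

(b) For each fixed $p>0$, Thm. 2 with $\varepsilon=pe_*$ gives
$$
\min\{\varepsilon_P,\varepsilon_Q\}\le pe_*\quad\Longrightarrow\quad\lambda\delta_{\rm TV}\ge\big(2/\sqrt p-o(1)\big)e_* .\tag{7}
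$$
Consider models with $\mathcal L_\lambda=O(e_*)$. Since $\varepsilon_Q\le\varepsilon_P+4\delta_{\rm TV}$, the triples $(\varepsilon_P,\varepsilon_Q,\lambda\delta_{\rm TV})/e_*$ are bounded. Let $(p_P,p_Q,q)$ be any limit point. Applying Eq. (7) with $p\downarrow p_P$ and with $p\downarrow p_Q$ gives
$$
p_P\ge4/q^2,\qquad p_Q\ge4/q^2 .
$$
Therefore $p_P+q\ge4/q^2+q\ge3$, with equality only if $q=2$. Together with (a), this gives the value of the infimum, and it gives $p_Q\ge1$ for models attaining that value. If $\mathcal L_\lambda\le Ce_*$, then $q\le C$, so $p_Q\ge4/C^2$.

(c) Apply Thm. 2 with $\varepsilon=(k\beta)^{1/3}$ for TV and $\varepsilon=(k\beta)^{1/2}$ for JS. Every model on the ball pair satisfies
$$
\max\{\varepsilon_Q,\delta_{\rm TV}\}=\Omega\big((k\beta)^{1/3}\big),\qquad
\max\{\bar\varepsilon,\delta_{\rm JS}\}=\Omega\big((k\beta)^{1/2}\big).\tag{8}
$$
The conditional TV distance lies in $[0,1]$, so its expectations under $P^w_Y$ and $Q_Y$ differ by at most $d_{\rm TV}(P^w_Y,Q_Y)$. The bracket in Thm. 1 is therefore at least $\delta_{\rm TV}$ for every $w$. Hence $\mathcal U\ge\max\{\varepsilon_Q,8\delta_{\rm TV}\}$, which proves the first claim.

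Next, every valid bound satisfies $\Psi(x,y)\ge\min\{1,\max\{x,y\}\}$. To see this, take $Y=0$ and $\hat Y=Z=X$, with $X$ equal to either $0$ or a fixed unit vector.

- Giving the unit vector probability $\min\{x,1\}$ in both domains shows that $\Psi(x,y)\ge\min\{x,1\}$.
- Giving it probability $0$ in the source and $\min\{y,1\}$ in the target shows that $\Psi(x,y)\ge\min\{y,1\}$, because $d_{\rm JS}\le d_{\rm TV}$.

Validity also gives $\Psi(\varepsilon_P,\delta_d)\ge\varepsilon_Q$. Thus $\Psi(\varepsilon_P,\delta_d)\ge\min\{1,\max\{\varepsilon_P,\varepsilon_Q,\delta_d\}\}$, and Eq. (8) completes the proof. ∎
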